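# On the Price of Robustness and Fairness in Gaussian Mixtures: A Sharp Prékopa–Leindler Inequality for Separated Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Wang and Liu explained the tradeoff between average robustness and robust fairness using linear classifiers on two Gaussian classes. We treat all deterministic classifiers and any number $L$ of Gaussian classes, with arbitrary means and common covariance $\sigma^2I$, under $l_2$ attacks of radius $\epsilon$. The *price of robustness* of a vector $a$ of class-wise accuracies is the factor by which the means must be spread to attain $a$ under attack rather than without attack. For every $a\in(0,1)^L$ with above-chance average, we prove that the least price over all configurations of means is exactly $1+2\epsilon/(\sigma\Delta(a))$. Here $\Delta(a)$ is the separation that equidistant classes of unit variance need to attain $a$ without attack. At a fixed average, this least price strictly increases as $a$ becomes fairer. We deduce the exact frontier between average robust accuracy and its class-wise variance in the limit of many classes, for noisy representations with bounded energy and concentrated class-wise norms. The main tool is a sharp Prékopa–Leindler inequality between a Gaussian density and an arbitrary function on separated sets. It contains the Gaussian multi-bubble inequality, for Minkowski content, as a limiting case.

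## 1 Introduction

Adversarial training (AT) [1] raises average robust accuracy, but it distributes the gain unevenly among classes [2, 3]. Ma, Wang and Liu [4] observed that the variance of class-wise robust accuracy grows with the perturbation radius. They analyzed this effect for linear classifiers on two Gaussian classes that differ in prior or variance.

That analysis does not say whether the conflict survives nonlinear classifiers, many balanced classes, or a better representation. A direct approach is difficult, because the optimal robust classifier is unknown even for three Gaussians in general position. We therefore ask:

> For a prescribed accuracy on each class, what cost of robustness is unavoidable for every classifier and every arrangement of the classes, and how does it depend on fairness?

Our contributions are the following.

- For spherical Gaussian classes with common variance and $l_2$ attacks, we determine the least price of robustness of every above-chance profile in $(0,1)^L$, at every radius (Theorem 4.3). At every positive radius, it strictly increases under equalizing transfers between classes.
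- For many balanced classes with Gaussian noise, bounded feature energy and concentrated feature norms, we find the limiting frontier between average robust accuracy and class-wise variance (Theorem 4.4). Beyond a critical radius, positive robust accuracy forces positive variance, and the forced variance grows with the radius.
- We prove a sharp Prékopa–Leindler inequality for separated sets (Theorem 5.1). It also gives a sharp multi-bubble remainder in Talagrand's transport inequality (Corollary 5.2).

## 2 Related Work

**Robust fairness.** The theory in [3, 4, 5] concerns two classes. Optimal robust classifiers are known for two Gaussians with common covariance [6, 7], and [7] also studies three collinear classes. Fawzi et al. [8] bound multi-class robustness by applying Gaussian isoperimetry to one class at a time.

**Signal design.** Without an adversary, the regular simplex maximizes average accuracy among signals of equal energy [9]. Under an average energy constraint it can be better to abandon some messages [10]. The construction in Theorem 4.4 uses the latter idea.

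**Inequalities for partitions.** Milman and Neeman [11] proved that simplicial partitions minimize Gaussian perimeter. Wang [12] derived a sharp first-moment inequality on the sphere from concavity of an assignment value in a Gram matrix. Lu et al. [13] obtained perimeter comparisons for clusters by maximum principles. These works are the closest to Section 5. They concern perimeter, whereas Theorem 5.1 has gaps of finite width and an arbitrary function.

Our Lemma A.1 is a Gaussian, exponential counterpart of the Gram concavity in [12], and we likewise use it to bound first moments. Its heat-flow step is an instance of the matrix-valued Prékopa theorem [14, 15]. We prove that step directly by Hamilton's tensor maximum principle [16].

## 3 Notation and Definition

We write $|\cdot|$ for the Euclidean norm. The standard Gaussian measure in any dimension is $\gamma$, its density is $\varphi$, and $G\sim\gamma$. The one-dimensional distribution function is $\Phi$.

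**Robust accuracy.** A classifier is a Borel map $f:\mathbb R^d\to\{1,\dots,L\}$. Its robust region for class $i$ is the Lebesgue measurable set

$$A_i=\{x: f(z)=i\text{ whenever }|z-x|\le\epsilon\}.$$

These regions are disjoint and at pairwise distance at least $2\epsilon$. Let $p_i(f)$ be the probability of $A_i$ under class $i$. As in [4], put

$$\bar p(f)=\frac1L\sum_ip_i(f),\qquad \mathrm{VCRA}(f)=\frac1L\sum_i\big(p_i(f)-\bar p(f)\big)^2 .$$

**Profiles.** A *profile* is a vector $a\in(0,1)^L$ with $\sum_ia_i>1$. It is *$\epsilon$-attainable on* $\mu=(\mu_1,\dots,\mu_L)$ if some classifier has $p_i(f)\ge a_i$ for all $i$ when class $i$ has law $\mathcal N(\mu_i,\sigma^2I)$.

A profile $a'$ is *fairer* than $a$ if it is a convex combination of permutations of $a$ without being one of them. This is strict majorization. It preserves the average and lowers the variance.

**Price of robustness.** For distinct means, let $\lambda_\epsilon(\mu,a)$ be the infimum of the $\lambda\ge0$ for which $a$ is $\epsilon$-attainable on $\lambda\mu$. The price is the ratio $\lambda_\epsilon(\mu,a)/\lambda_0(\mu,a)$.

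## 4 Theoretical Analysis

The results of this section are proved in Appendix B.

### 4.1 Classification without an Adversary

**Definition 4.1.** Let $\Delta(a)$ be the least $\Delta\ge 0$ such that, with $\sigma=1$, the profile $a$ is $0$-attainable on the vertices of a regular simplex of edge $\Delta$.

**Proposition 4.2.** *For every profile, $0<\Delta(a)<\infty$, and at edge $\Delta(a)$ a linear classifier has accuracies exactly $a$. If $a'$ is fairer than $a$, then $\Delta(a')<\Delta(a)$. For constant profiles,*

$$\Delta(p,\dots,p)=S_L^{-1}(p),\qquad S_L(\Delta)=\int\varphi(z)\,\Phi(z+\Delta/\sqrt2)^{L-1}dz .$$

### 4.2 Classification with an Adversary

**Theorem 4.3.** *Let $L\ge2$, $\sigma>0$ and $\epsilon\ge0$, and let $\mu$ be arbitrary. If a profile $a$ is $\epsilon$-attainable on $\mu$, then it is $0$-attainable on $\theta\mu$, where*

$$\theta=\frac{\sigma\Delta(a)}{\sigma\Delta(a)+2\epsilon}.$$

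*Moreover, over all configurations of distinct means in all dimensions,*

$$\min_\mu\frac{\lambda_\epsilon(\mu,a)}{\lambda_0(\mu,a)}=1+\frac{2\epsilon}{\sigma\Delta(a)}.\tag{1}$$

*For $\epsilon>0$, this minimum strictly increases when $a$ is replaced by a fairer profile.*

Thus the adversary is at least as harmful as multiplying the noise level by (1), for all classes simultaneously. The factor does not depend on the means. By comparison, translating the classes towards one another, in the manner of [6], gives the contraction factor $1-2\epsilon/\max_{i,j}|\mu_i-\mu_j|$. That bound becomes vacuous as the diameter grows.

The price is a ratio, so (1) does not claim that a fairer profile needs more signal in absolute terms. The next result gives an absolute conflict.

### 4.3 Tradeoff between Average Robustness and Robust Fairness

We now let the learner choose the representation too. Class $i$ has the law of $M_i+\sigma_LG$, where the feature $M_i$ is an arbitrary random vector independent of $G$. The attack acts on this noisy feature. The dimension may depend on $L$.

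**Theorem 4.4.** *Fix $\rho,\varsigma>0$ and $\epsilon\ge0$. As $L\to\infty$, assume*

$$\sigma_L\sqrt{2\log L}\to\varsigma,\qquad \frac1L\sum_i\mathbb E|M_i|^2\le\rho^2,\qquad\frac1L\sum_i\operatorname{Var}|M_i|\to0 .$$

*Put $\kappa=\min\{1,\rho^2/(\varsigma+\sqrt2\epsilon)^2\}$. For any classifiers $f_L$, every limit point $(p,v)$ of $(\bar p(f_L),\mathrm{VCRA}(f_L))$ satisfies*

$$p\le\kappa,\qquad v\ge p^2\Big(\frac1\kappa-1\Big).\tag{2}$$

*For each $p\in[0,\kappa]$, equality in the second bound is attained in the limit by deterministic features in $\mathbb R^L$ and classifiers that are linear over a subset of the labels.*

Suppose $\rho>\varsigma$. Up to the radius $\epsilon_c=(\rho-\varsigma)/\sqrt2$, perfect accuracy and zero variance are asymptotically compatible. Beyond $\epsilon_c$, vanishing variance forces vanishing average robust accuracy. At any attainable $p>0$, the least variance then increases strictly with $\epsilon$. No class was assumed to be rarer or harder than another.

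Training that maximizes the average over representations and classifiers ends at $(p,v)=(\kappa,\kappa(1-\kappa))$. This is the largest variance possible at that average, and it means that a fraction $1-\kappa$ of the classes is given up entirely. The fraction increases with the radius. The variance at this endpoint increases only while $\kappa\ge1/2$. A variance penalty such as the one in [4] cannot cross the frontier (2).

## 5 A Prékopa–Leindler Inequality for Separated Sets

Theorem 4.3 is a consequence of the following inequality. Appendix A proves it and its corollary.

**Theorem 5.1.** *Let $\theta\in(0,1)$ and $y_1,\dots,y_L\in\mathbb R^m$. Let $A_1,\dots,A_L\subset\mathbb R^d$ be disjoint measurable sets with*

$$\theta\operatorname{dist}(A_i,A_j)\ge(1-\theta)|y_i-y_j|\qquad(i\ne j).$$

*Let $g,h:\mathbb R^d\to[0,\infty)$ be measurable and satisfy*

$$h(\theta x+(1-\theta)u)\ge g(x)^\theta\varphi(u)^{1-\theta}\qquad\Big(x\in\bigcup_iA_i,\ u\in\mathbb R^d\Big).\tag{3}$$

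*Then, for all disjoint measurable $C_1,\dots,C_L\subset\mathbb R^m$,*

$$\int h\ \ge\ \sum_{i=1}^L\Big(\int_{A_i}g\Big)^{\theta}\,\gamma(C_i-y_i)^{1-\theta}.\tag{4}$$

For $L=1$ this is the Prékopa–Leindler inequality [17] with one Gaussian factor.

Equality occurs for every Bayes partition of a Gaussian mixture with identity covariance. Given distinct $y_i$ and weights $w_i>0$, let $C_i$ be the open cell where $w_i\varphi(\cdot-y_i)$ is largest. Take

$$A_i=C_i+\tfrac{1-\theta}{\theta}y_i,\qquad g=w_i^{1/\theta}\varphi(\cdot-y_i/\theta)\text{ on }A_i,\qquad h=\max_iw_i\varphi(\cdot-y_i).$$

The separation holds because $\langle z-z',y_i-y_j\rangle\ge0$ for $z\in C_i$ and $z'\in C_j$. Log-concavity of $\varphi$ gives (3). Both sides of (4) equal $\sum_iw_i\gamma(C_i-y_i)$.

The next statement assumes no mixture model. Let $e_1,\dots,e_L$ be the vertices of a regular simplex of unit edge. For a positive probability vector $q$, there are biases $b_i$ such that the cells of $z\mapsto\max_i(\langle e_i,z\rangle+b_i)$ have Gaussian masses $q_i$ [11]. Let $I(q)$ be the total Gaussian area of their interfaces.

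**Corollary 5.2.** *Suppose a probability measure $\nu$ with finite second moment gives masses $q_1,\dots,q_L>0$, summing to one, to sets at pairwise distance at least $r>0$. Then*

$$\mathrm{KL}(\nu\|\gamma)\ge\tfrac12W_2^2(\nu,\gamma)+r\,I(q).$$

*Equality is attained for every $q$ and $r$ when $d\ge L-1$.*

Conditioning $\gamma$ on the union $A$ of the sets gives $-\log\gamma(A)\ge rI(q)$. Erode the cells of a partition by $r/2$ and let $r\to0$. This recovers the multi-bubble inequality of [11] for Minkowski content.

## 6 Conclusion

For spherical Gaussian classes with common variance, we found the least price of robustness of every above-chance profile and showed that it is largest for the fairest one. Under an energy budget, this leads to an exact limiting frontier between average robustness and robust fairness.

The impossibility statements also hold for $l_\infty$ attacks, since the $l_\infty$ ball contains the $l_2$ ball of the same radius. Sharpness is proved only for $l_2$. We do not treat unequal covariances or randomized classifiers, and we do not determine the frontier of Theorem 4.4 at finite $L$.

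## A Proofs for Section 5

We write a discretized form of (4) as a maximum over a finite probability simplex. We show that this maximum is monotone in $t=(1-\theta)/\theta$, and then bound it as $t\to\infty$. Below, $\operatorname{Ent}$ denotes Shannon or differential entropy, and matrices carry the Frobenius inner product.

### A.1 A Concave Functional

Fix $\beta\in(1,\infty]$ and put $\psi(b)=\|(e^{b_1},\dots,e^{b_N})\|_\beta$. A *configuration* $x$ is a matrix with $N$ rows $x_k$ and any number of columns. For a probability vector $q$, define

$$F(x,b)=\mathbb E\,\psi(b+xG),\qquad\Lambda(x,q)=\inf_b\{F(x,b)-\langle q,b\rangle\}-1,$$

$$W(x,q)=\Lambda(x,q)-\tfrac12\sum_kq_k|x_k|^2 .$$

Shift $b_k$ by $-|x_k|^2/2$ and optimize over a common shift of all coordinates. This gives

$$W(x,q)=\inf_b\Big\{\log\int\big\|(e^{b_k}\varphi(z-x_k))_k\big\|_\beta\,dz-\langle q,b\rangle\Big\}.\tag{5}$$

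Hence the values for $\beta$ and for $\infty$ differ by at most $(\log N)/\beta$. Indices with $q_k=0$ can be deleted by sending $b_k\to-\infty$.

Let $\beta<\infty$, and let $P=\nabla\log\psi$, which is a probability vector. Then

$$\nabla^2\psi=\psi\,\big(\beta\operatorname{diag}P-(\beta-1)PP^\top\big).\tag{6}$$

Two facts follow by differentiating and taking expectations.

- **(a)** The matrix $\nabla_b^2F-\operatorname{diag}(\nabla_bF)$ has nonpositive off-diagonal entries and zero row sums. In particular, it is positive semidefinite.
- **(b)** Every $b$-derivative of $F$ that involves $b_k$ is bounded in absolute value by $C\,\partial_kF$. The constant depends only on $N$, $\beta$ and the order.

Jensen's inequality gives $F\ge\max_ke^{b_k}$. So for $q>0$ the infimum defining $\Lambda$ is attained at a unique $b$, where $\nabla_bF=q$ and $F=1$. Let $H=H(x,q)$ be $\nabla_b^2F$ at that point. By the implicit function theorem $\Lambda$ is smooth, and Gaussian integration by parts gives the first of the identities

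$$\nabla_x\Lambda=Hx,\qquad\nabla_q^2\Lambda=-H^{-1}.\tag{7}$$

The entries of $H$ are bounded by $\beta$, so $\Lambda$ is locally Lipschitz in $x$, uniformly in $q$. As a function of $q$, it is finite, concave and upper semicontinuous on the closed simplex, hence continuous. Thus $\Lambda$ is jointly continuous, and by uniform convergence this also holds for $\beta=\infty$.

**Lemma A.1.** *Let $\beta<\infty$, $q>0$ and $H=H(x,q)$. For every configuration $z$,*

$$\Lambda(z,q)\le\Lambda(x,q)+\tfrac12\langle z,Hz\rangle-\tfrac12\langle x,Hx\rangle.\tag{8}$$

*For all $\beta\le\infty$ and all $q$, the function $W(x,q)$ depends only on the squared distances $|x_k-x_l|^2$, and it is concave and nondecreasing in them.*

*Proof.* Fix $x$, put $\Sigma=xx^\top$, and let $F_\tau(b)=F(\sqrt\tau x,b)$. This solves $\partial_\tau F_\tau=\mathcal LF_\tau$, where $\mathcal L=\frac12\langle\Sigma,\nabla^2\rangle$. For a symmetric matrix $S$, put

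$$D_S=\langle S,\nabla^2\rangle,\qquad A=\nabla^2F_\tau,\qquad v=\nabla D_SF_\tau,$$

and define the quadratic form

$$K(S)=D_S^2F_\tau-v^\top A^{-1}v=\min_{c\in\mathbb R^N}(D_S+\langle c,\nabla\rangle)^2F_\tau .$$

We show that $K\le0$ for $0\le\tau\le1$.

*Step 1: $\tau=0$.* Fix $b_0$ and put $p=P(b_0)$. Choose $c$ so that

$$\beta S_{kk}+c_k=(\beta-1)\big(2(Sp)_k-p^\top Sp\big).$$

By (6),

$$(D_S+\langle c,\nabla\rangle)\psi=-(\beta-1)\,\psi\,(P-p)^\top S(P-p).$$

Applying the operator again at $b_0$ gives $-2(\beta-1)\psi\operatorname{tr}(SJSJ)$, where $J=\nabla^2\log\psi(b_0)\succeq0$. This is nonpositive.

*Step 2: $0<\tau\le1$.* Each of $D_S^2F_\tau$, $v$ and $A$ solves the heat equation. Put $c=A^{-1}v$. The second differential of $v^\top A^{-1}v$ in the direction $(\dot v,\dot A)$ is $2(\dot v-\dot Ac)^\top A^{-1}(\dot v-\dot Ac)$. Therefore

$$(\partial_\tau-\mathcal L)K(S)=\operatorname{tr}(RA^{-1}R\Sigma),\qquad R=\nabla^2D_SF_\tau-\sum_lc_l\nabla^2\partial_lF_\tau .$$

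The symmetric bilinear form of $K$ is $K(S,S')=\langle R,S'\rangle$.

Let $|S|=1$. At an index $k$ maximizing $|c_k|$, fact (a) gives $|v_k|\ge|c_k|\,\partial_kF_\tau$. By (b), the vector $c$ is therefore bounded, and $|R_{kl}|\le C\partial_kF_\tau$. Since $A\succeq\operatorname{diag}\nabla F_\tau$,

$$\operatorname{tr}(RA^{-1}R\Sigma)\le\|\Sigma\|\sum_{k,l}\frac{R_{kl}^2}{\partial_kF_\tau}\le C_0|R|,\tag{9}$$

where $C_0$ does not depend on $b$, $\tau$ or $S$. We also have $|K(S)|\le C\sum_ke^{b_k}$.

The function $B_\tau(b)=\mathbb E\sum_k\cosh\big(2(b+\sqrt\tau xG)_k\big)$ solves the same heat equation and is at least $\sum_k\cosh2b_k$. Suppose $K$ is positive somewhere. Then, for small $\delta>0$, the function

$$e^{-(C_0+1)\tau}K(S)-\delta B_\tau$$

attains a positive maximum over $\tau\in[0,1]$, $b\in\mathbb R^N$ and $|S|=1$. By Step 1 it does so at some $\tau>0$.

At this maximum, $S$ is an eigenvector of $K$ with eigenvalue $\lambda=K(S)>0$, so $R=\lambda S$. Applying $\partial_\tau-\mathcal L$ there gives a nonnegative number. By (9), this means $(C_0+1)\lambda\le C_0\lambda$, a contradiction.

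*Step 3.* Regard $F$ and $\Lambda$ as functions of $\Sigma$. On the positive definite cone, the derivative of $F$ in the direction $S$ is $\frac12D_SF$. So the first and second derivatives of $\Lambda$ are $\frac12\langle H,S\rangle$ and $\frac14K(S)\le0$. This proves (8) for positive definite Gram matrices. Continuity of $\Lambda$ and $H$ extends it to all Gram matrices.

By (a), inequality (8) can be rewritten as

$$W(z,q)\le W(x,q)+\tfrac12\sum_{k<l}(-H_{kl})\big(|z_k-z_l|^2-|x_k-x_l|^2\big),\qquad -H_{kl}\ge0 .$$

This gives the remaining assertions for $\beta<\infty$, and they pass to the limit $\beta=\infty$. $\square$

### A.2 Monotonicity

Put $w_t(x,q)=tW(x/\sqrt t,q)$.

**Lemma A.2.** *Let $x$ be a configuration in $\mathbb R^d$, let $y$ be any configuration, and let $c\in\mathbb R^N$. Define*

$$\Psi(q,t)=\operatorname{Ent}(q)+\langle q,c\rangle+w_t(y,q)-w_{t+1}(x,q)+\tfrac d2\big[(t+1)\log(t+1)-t\log t\big].$$

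*For every $\beta\in(1,\infty]$, the function $\mathcal M(t)=\max_q\Psi(q,t)$ is nondecreasing on $(0,\infty)$.*

*Proof.* By uniform convergence we may take $\beta<\infty$. It suffices to show that $\partial_t\Psi(q,t)\ge0$ whenever $q$ maximizes $\Psi(\cdot,t)$. Indeed, suppose $\mathcal M(t_1)>\mathcal M(t_2)$ with $t_1<t_2$. For small $\delta>0$, the maximum of $\Psi+\delta t$ over $q$ and $t\in[t_1,t_2]$ is attained at some $t<t_2$, and there $\partial_t\Psi\le-\delta$.

Fix a maximizer $q$. Delete the indices with $q_k=0$, and translate $x$ so that $\sum_kq_kx_k=0$. Put

$$\xi=x/\sqrt{t+1},\qquad y'=y/\sqrt t,\qquad H=H(\xi,q),\qquad H'=H(y',q),$$

$$\Gamma=\Lambda(\xi,q)-\tfrac12\langle\xi,H\xi\rangle,\qquad\Gamma'=\Lambda(y',q)-\tfrac12\langle y',H'y'\rangle .$$

By (7),

$$\partial_t\Psi=\Gamma'-\Gamma+\tfrac d2\log(1+1/t).\tag{10}$$

Set $Z=H\xi$, $B=\langle\xi,Z\rangle$ and $E=\langle Z,H'^{-1}Z\rangle$. Let $b$ be the minimizer for $\Lambda(\xi,q)$, and let $U$ have the probability density $\psi(b+\xi u)\varphi(u)$. Write $P=P(b+\xi U)$. The equation $\nabla_bF=q$ and Gaussian integration by parts give

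$$\mathbb EP=q,\qquad\mathbb E\,PU^\top=Z,\qquad\mathbb E|U|^2=d+B.\tag{11}$$

By Cauchy–Schwarz, $\sum_k|Z_k|^2/q_k\le d+B$.

*Second-order condition.* Since $H\mathbf 1=q$ and $\xi$ is centered, every column of $Z$ is tangent to the simplex. The second derivative of $\Psi(\cdot,t)$ along each column is nonpositive. Summing over the columns and using (7), we get

$$(t+1)B\le\sum_k|Z_k|^2/q_k+tE\le d+B+tE.$$

Hence

$$B-E\le d/t.\tag{12}$$

*First-moment bound.* Let $\lambda>0$ and $b'\in\mathbb R^N$, and let $z$ be a configuration in $\mathbb R^d$. A change of variables gives

$$F(z,b')=\lambda^d\,\mathbb E\Big[\frac{\psi(b'+\lambda zU)}{\psi(b+\xi U)}\,e^{-(\lambda^2-1)|U|^2/2}\Big].$$

Apply $F-1\ge\log F$, Jensen's inequality, the tangent inequality for the convex function $\log\psi$, and (11). Since $\Lambda(\xi,q)=-\langle q,b\rangle$, taking the infimum over $b'$ yields

$$\Lambda(z,q)\ge\Lambda(\xi,q)+\langle Z,\lambda z-\xi\rangle+d\log\lambda-\tfrac12(\lambda^2-1)(d+B).$$

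Choose $z=\lambda H'^{-1}Z$. Then $\langle Z,\lambda z\rangle=\lambda^2E$, while (8) at $y'$ gives $\Lambda(z,q)\le\Gamma'+\lambda^2E/2$. Combining the two bounds,

$$\Gamma-\Gamma'\le\tfrac12\lambda^2(B-E)+\tfrac d2(\lambda^2-1-\log\lambda^2).$$

Take $\lambda^2=t/(t+1)$. By (12), the right side is at most $\frac d2\log(1+1/t)$. So (10) is nonnegative. $\square$

### A.3 The Limit of Large $t$

From now on $\beta=\infty$, so $\Lambda(0,q)=0$.

**Lemma A.3.** *Split the indices into groups. Let $j(k)$ be the group of $k$, and let $p$ be the vector of group masses of $q$. Let $K\sim q$ be coupled with a standard Gaussian $G'$ that is independent of $j(K)$. Then*

$$\Lambda\big((u_{j(k)},v_k)_k,q\big)\ge\Lambda(u,p)+\mathbb E\langle v_K,G'\rangle .$$

*Equality holds when $v=0$.*

*Proof.* Discard groups of mass zero. Given $b$, put $\bar b_j=\mathbb E[b_K+\langle v_K,G'\rangle\mid j(K)=j]$. By independence,

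$$\bar b_j\le\mathbb E\max_{k:\,j(k)=j}(b_k+\langle v_k,G'\rangle).$$

Jensen's inequality in $G'$ therefore gives $F((u,v),b)\ge F(u,\bar b)$. Also $\langle p,\bar b\rangle=\langle q,b\rangle+\mathbb E\langle v_K,G'\rangle$. Taking the infimum over $b$ proves the inequality. When $v=0$, choosing $b$ constant on groups proves the reverse. $\square$

We use Talagrand's inequality $W_2^2(\cdot,\gamma)\le2\,\mathrm{KL}(\cdot\|\gamma)$ [18] in the following form. Every bounded random vector $Y\in\mathbb R^d$ of finite entropy has a coupling with $G'\sim\gamma$ such that

$$\mathbb E\langle Y,G'\rangle\ge\operatorname{Ent}(Y)+\tfrac d2(1-\log2\pi).\tag{13}$$

The next lemma has this setting.

- The sets $A_i\subset\mathbb R^d$ are disjoint and compact, with $\operatorname{dist}(A_i,A_{i'})\ge|y_i-y_{i'}|$.
- The numbers $\alpha\in(0,1)$ and $\eta>0$ satisfy $d\eta^2<(1-\alpha^2)\operatorname{dist}(A_i,A_{i'})^2$ for all $i\ne i'$.
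- Each $A_i$ is a finite disjoint union of compact *pieces*, each contained in one cube of the grid of side $\eta$.
- Up to null sets, the pieces are partitioned into finitely many cells $E_k$ of positive volume and diameter at most $\zeta$. Points $x_k\in E_k$ are chosen arbitrarily.

Pieces and cells inherit the point $y_i$ of the set that contains them.

**Lemma A.4.** *Form $\mathcal M$ from the configurations $x$ and $\alpha^2y$, with $c_k=\log\operatorname{vol}E_k-\frac d2\log2\pi$. For every $t_0>0$,*

$$\limsup_{\zeta\to0}\mathcal M(t_0)\le d\log(1/\alpha)+d\eta^2/2 .$$

*Proof.* Let $T:\mathbb R^d\to[0,\eta]^d$ replace each coordinate by its distance to $2\eta\mathbb Z$. This map is 1-Lipschitz, and it is an isometry on each grid cube. Index the pieces by $j$, take orthonormal vectors $o_j$, and put

$$\hat y_j=\big(\alpha y_j,\sqrt{1-\alpha^2}\,\delta o_j\big).$$

For small $\delta>0$, independent of the cells, the map $x_k\mapsto(\hat y_{j(k)},\alpha Tx_k)$ does not increase distances. Within one piece this is clear. For two pieces of the same $A_i$, it follows from their positive distance. For different sets, it follows from the condition on $\eta$.

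Fix $q$, with piece masses $p$. Draw $K\sim q$, and then draw $X$ uniformly from $E_K$. The conditional entropy of $X$ given its piece is

$$\operatorname{Ent}(q)-\operatorname{Ent}(p)+\sum_kq_k\log\operatorname{vol}E_k.$$

Apply (13) to $Y=\alpha\sqrt{t+1}\,TX$ conditionally on each piece. The resulting $G'$ is independent of the piece. Lemmas A.1 and A.3, together with $|Tx_K-TX|\le\zeta$, give

$$
\begin{aligned}
w_{t+1}(x,q)&\ge w_{t+1}(\hat y,p)+\mathbb E\langle\alpha\sqrt{t+1}\,Tx_K,G'\rangle-d\eta^2/2\\
&\ge w_{t+1}(\hat y,p)+\operatorname{Ent}(q)-\operatorname{Ent}(p)+\langle q,c\rangle+d\log\alpha\\
&\qquad+\tfrac d2\big(1+\log(t+1)\big)-d\eta^2/2-\zeta\sqrt{d(t+1)} .
\end{aligned}
$$

By Lemma A.3, $w_t(\alpha^2y,q)=w_t(\alpha^2y,p)$. Since $t\log(1+1/t)\le1$, we obtain

$$\Psi(q,t)\le Q_t(p)+d\log(1/\alpha)+d\eta^2/2+\zeta\sqrt{d(t+1)},\tag{14}$$

where $Q_t(p)=\operatorname{Ent}(p)+w_t(\alpha^2y,p)-w_{t+1}(\hat y,p)$ does not depend on the cells.

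The function $W$ is concave in the squared distances and vanishes at $0$. Hence $w_t$ is nondecreasing in $t$, and

$$w_{t+1}(\hat y,p)\ge w_t(\hat y,p)\ge\alpha^2w_t(y,p)+(1-\alpha^2)w_t(\delta o,p).$$

The function $\Lambda$ is convex in the configuration, because $F$ is jointly convex. After centering $y$, this gives

$$w_t(\alpha^2y,p)\le\alpha^2w_t(y,p)+V(p),\qquad V(p)=\sum_{j<j'}p_jp_{j'}|y_j-y_{j'}|^2.$$

Therefore

$$Q_t(p)\le\operatorname{Ent}(p)+V(p)-(1-\alpha^2)w_t(\delta o,p).\tag{15}$$

The right side of (15) is continuous in $p$ and nonincreasing in $t$. It vanishes at the vertices of the simplex.

At any other $p$, choose $j$ with $0<p_j<1$. Let $J=j$ exactly when $\langle o_j,G'\rangle$ lies in its upper $p_j$-tail. Otherwise draw $J$ independently among the other indices, so that $J\sim p$. Then $\mathbb E\langle o_J,G'\rangle>0$, and Lemma A.3 with a single group gives

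$$w_t(\delta o,p)\ge\delta\sqrt t\,\mathbb E\langle o_J,G'\rangle-\delta^2/2\to\infty.$$

Dini's theorem, applied to the positive part of the right side of (15), now gives $\limsup_{t\to\infty}\max_pQ_t(p)\le0$. By Lemma A.2, $\mathcal M(t_0)\le\mathcal M(t)$ for $t\ge t_0$. In (14), let $\zeta\to0$ and then $t\to\infty$. $\square$

### A.4 Proof of Theorem 5.1

By truncation and inner regularity, we may assume that $g$ is bounded and the $A_i$ are compact. Discard the indices whose term in (4) is zero.

Put $t=(1-\theta)/\theta$. The sets $A_i/\sqrt t$ and the points $\sqrt t\,y_i$ satisfy the separation assumption of Lemma A.4. Fix admissible $\alpha$ and $\eta$. Remove a thin open neighborhood of the grid hyperplanes from the rescaled sets, so that they split into pieces. Let $A_i'\subset A_i$ be what remains, in the original scale.

Partition the pieces into small cells $E_k$, also in the original scale. Choose $x_k\in E_k$ with $g(x_k)\operatorname{vol}E_k\ge\int_{E_k}g$. Put

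$$\xi_k=\frac{x_k}{\sqrt{t(t+1)}}=\frac{\theta x_k}{\sqrt{1-\theta}}.$$

Condition (3) gives

$$h(\sqrt{1-\theta}\,z)\ge(2\pi)^{d\theta/2}\max_kg(x_k)^\theta\varphi(z-\xi_k).$$

Let $q$ be supported where $g(x_k)>0$. By (5),

$$\log\int h\ge\tfrac d2\log(1-\theta)+\tfrac{d\theta}2\log2\pi+\theta\sum_kq_k\log g(x_k)+W(\xi,q).\tag{16}$$

For the rescaled data, $c_k=\log\operatorname{vol}E_k-\frac d2\log(2\pi t)$. Multiplying $\Psi(q,t)\le\mathcal M(t)$ by $\theta=1/(t+1)$ gives

$$W(\xi,q)\ge\theta\sum_kq_k\log\frac{\operatorname{vol}E_k}{q_k}+(1-\theta)W(\alpha^2y,q)-\tfrac{d\theta}2\log2\pi-\tfrac d2\log(1-\theta)-\theta\mathcal M(t).$$

When this is inserted in (16), the constants cancel:

$$\log\int h\ge\theta\sum_kq_k\log\frac{g(x_k)\operatorname{vol}E_k}{q_k}+(1-\theta)W(\alpha^2y,q)-\theta\mathcal M(t).$$

Give the cells of $A_i'$ total mass $p_i$, distributed in proportion to $g(x_k)\operatorname{vol}E_k$. The sum over $k$ is then at least $\sum_ip_i\log(m_i/p_i)$, where $m_i=\int_{A_i'}g$.

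Put $a_i=\gamma(C_i-\alpha^2y_i)$. Since the $C_i$ are disjoint,

$$\int\max_ie^{b_i}\varphi(\cdot-\alpha^2y_i)\ge\sum_ie^{b_i}a_i.$$

Lemma A.3, formula (5) and Jensen's inequality therefore give

$$W(\alpha^2y,q)=W(\alpha^2y,p)\ge\sum_ip_i\log(a_i/p_i).$$

Choosing $p_i$ proportional to $m_i^\theta a_i^{1-\theta}$, we get

$$\int h\ge e^{-\theta\mathcal M(t)}\sum_im_i^\theta a_i^{1-\theta}.$$

Let the cell diameters tend to zero and apply Lemma A.4. Then shrink the removed neighborhood, let $\eta\to0$, and finally let $\alpha\to1$. This proves (4). $\square$

### A.5 Proof of Corollary 5.2

Call the sets $A_i$. Let $\chi$ be bounded and continuous, and put $\chi^*(z)=\sup_x\{\chi(x)-|x-z|^2/2\}$. For $z=\theta x+(1-\theta)u$,

$$\varphi(x)^\theta\varphi(u)^{1-\theta}=\varphi(z)\,e^{-\theta|x-z|^2/(2(1-\theta))}.$$

So $g=e^\chi\varphi$ and $h=e^{\theta\chi^*}\varphi$ satisfy (3). Apply (4) with $y_i=\theta re_i/(1-\theta)$ and with the simplicial cells $C_i$ of masses $q_i$. Both sides tend to $1$ as $\theta\to0$. Comparing their derivatives at $\theta=0$ gives

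$$\int\chi^*d\gamma\ge\sum_iq_i\log\frac{\int_{A_i}e^\chi d\gamma}{q_i}+r\sum_i\int_{C_i}\langle e_i,z\rangle\,d\gamma(z).$$

By Jensen's inequality, the first sum is at least $\int\chi\,d\nu-\mathrm{KL}(\nu\|\gamma)$. By the divergence theorem, the second sum equals $I(q)$. Kantorovich duality states that $\sup_\chi\{\int\chi\,d\nu-\int\chi^*d\gamma\}=\frac12W_2^2(\nu,\gamma)$, and the inequality follows.

For equality, push $\gamma$ forward by the map that adds $re_i$ on $C_i$. The images of the cells are $r$-separated. The map is the gradient of a convex function, so it is an optimal transport and $W_2^2=r^2\sum_iq_i|e_i|^2$. Direct computation gives $\mathrm{KL}=rI(q)+\frac12r^2\sum_iq_i|e_i|^2$. $\square$

## B Proofs for Section 4

### B.1 Proof of Proposition 4.2

Take $\sigma=1$. For nonatomic probability measures $P_i$, the vectors $(P_i(C_i))_i$ over measurable partitions form a compact convex set [19]. By separation, $a$ is $0$-attainable on $\mu$ if and only if

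$$\langle w,a\rangle\le\int\max_iw_i\varphi(\cdot-\mu_i)\qquad\text{for all probability vectors }w.\tag{17}$$

The right side is continuous in $(w,\mu)$. On the regular simplex, (17) fails at edge $0$ because $\sum_ia_i>1$. It holds at large edges because every $a_i<1$. So the least edge $\Delta(a)$ exists and lies in $(0,\infty)$.

At that edge, equality holds in (17) for some $w$. Otherwise compactness would allow a smaller edge. Any classifier attaining $a$ then agrees almost everywhere with the linear Bayes rule for $w$. Since every $a_i>0$, every $w_i>0$. Thus $a$ is exactly the accuracy vector of this rule, and it is the unique attainable maximizer of $\langle w,\cdot\rangle$.

Now let $a'$ be fairer than $a$. By symmetry and convexity, $a'$ is attainable at edge $\Delta(a)$. Suppose $\Delta(a')=\Delta(a)$. By the previous paragraph, $a'$ is then an extreme point of the attainable set. It must therefore be a permutation of $a$, a contradiction.

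Finally, the nearest-mean rule maximizes average accuracy, and it has accuracy $S_L(\Delta)$ on every class. This gives the formula for constant profiles. $\square$

### B.2 Proof of Theorem 4.3

Rescale so that $\sigma=1$. The case $\epsilon=0$ is trivial, so assume $\epsilon>0$. Let $y$ be a centered regular simplex of edge $\Delta=\Delta(a)$. Let $C_i$ be the open cells of the linear rule from Proposition 4.2, so that $\gamma(C_i-y_i)=a_i$.

Let $A_i$ be the robust regions of a classifier attaining $a$ on $\mu$. Since $2\epsilon\theta=(1-\theta)\Delta$, they satisfy the separation condition of Theorem 5.1. For weights $w_i\ge0$, put

$$g=w_i^{1/\theta}\varphi(\cdot-\mu_i)\text{ on }A_i,\qquad h=\max_iw_i\varphi(\cdot-\theta\mu_i).$$

Log-concavity of $\varphi$ gives (3), and (4) gives $\int h\ge\sum_iw_ia_i$. By (17), the profile $a$ is $0$-attainable on $\theta\mu$. Applying this to every multiple of $\mu$ gives $\lambda_0\le\theta\lambda_\epsilon$.

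For equality, take $\mu=(1+2\epsilon/\Delta)y$ and the same linear rule. The face of $C_i$ towards class $j$ has inward unit normal $(y_i-y_j)/\Delta$, and $\langle y_i,y_i-y_j\rangle=\Delta^2/2$. So the robust region of class $i$ is $C_i+(2\epsilon/\Delta)y_i$, up to a null set. Its probability under $\mathcal N(\mu_i,I)$ is $a_i$. Hence $\lambda_\epsilon(y,a)\le1+2\epsilon/\Delta$, while $\lambda_0(y,a)=1$. This proves (1). The last assertion follows from Proposition 4.2. $\square$

### B.3 Proof of Theorem 4.4

Put $R=\varsigma+\sqrt2\epsilon$. The maximum of $k$ independent standard Gaussians is $(1+o(1))\sqrt{2\log k}$ in probability. So for fixed $\delta\in(0,1)$, we have $S_k^{-1}(\delta)\sim2\sqrt{\log k}$.

*Deterministic means.* Fix $\delta\in(0,1)$ and $0<R'<R$. We claim that for large $L$, for all means and all classifiers, fewer than $\delta L$ classes have both $|\mu_i|\le R'$ and $p_i\ge\delta$.

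Suppose that $k\ge\delta L$ classes do. Apply Theorem 4.3 to these classes with the constant profile $\delta$. Since $\sigma_LS_k^{-1}(\delta)\to\sqrt2\varsigma$, we have $\theta\to\varsigma/R$. The theorem gives $k$ disjoint sets $C_i$ with $\gamma(C_i-\theta\mu_i/\sigma_L)\ge\delta$. One of them has $\gamma(C_i)\le1/k$. By the Neyman–Pearson lemma,

$$\delta\le\Phi\big(\Phi^{-1}(1/k)+\theta R'/\sigma_L\big)=\Phi\big((R'/R-1+o(1))\sqrt{2\log L}\big)\to0.$$

This contradiction proves the claim.

*Random features.* Condition on independent draws of $M_1,\dots,M_L$. By the claim, the classes with $|M_i|\le R'$ have total conditional robust accuracy at most $2\delta L$. Fix $0<R''<R'$, and let $T=\{i:\mathbb E|M_i|\ge R''\}$. Taking expectations and using Chebyshev's inequality,

$$\frac1L\sum_{i\notin T}p_i\le2\delta+\frac{1}{L(R'-R'')^2}\sum_i\operatorname{Var}|M_i| .$$

Since $\delta$ is arbitrary, the left side tends to zero. The energy bound gives $|T|/L\le\min\{1,\rho^2/R''^2\}$. By $p_i\le1$ and Cauchy–Schwarz,

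$$\bar p-o(1)\le\frac{|T|}L,\qquad(\bar p-o(1))^2\le\frac{|T|}L\big(\mathrm{VCRA}+\bar p^2\big).$$

Pass to the limit point and let $R''\to R$. This gives (2).

*Attainment.* Fix $0<s<\kappa$ and $0<a<1$. Place $k=\lfloor sL\rfloor$ classes on a centered regular simplex of edge $\sigma_LS_k^{-1}(a)+2\epsilon$, and place the others at the origin. The circumradius tends to $R$, so the average energy tends to $sR^2<\rho^2$.

Use the nearest-mean rule on the $k$ chosen classes. By Section B.2, each of them has robust accuracy $a$, and every other class has robust accuracy $0$. The limit is

$$p=sa,\qquad v=a^2s(1-s)=p^2(1/s-1).$$

A diagonal argument with $s\to\kappa$ reaches every point of the frontier. $\square$
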